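\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\parabold}[1]{\medskip\noindent\textbf{#1}}

\title{Tracing Equilibrium in Fully Dynamic Markets\\ via Greedy Tatonnement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive equilibria of Fisher markets are used to divide goods fairly, to balance load and to share bandwidth. Tatonnement is known to trace the equilibrium of several classes of changing markets when all prices are revised in every round. This leaves open how much work a single change in a large market requires.

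We show that the work is nearly independent of the size of the market. Buyers arrive and depart adversarially, all budgets are at least $1$, and each buyer wants at most $d$ goods. We maintain prices at which \emph{every} good clears up to a factor $1\pm\ep$ or is in surplus at a negligible price, where buyers may misjudge prices by a factor $e^{\pm\ep}$. For all homogeneous concave utilities, a greedy tatonnement on smoothed demand absorbs the arrival or departure of a buyer with budget $b$ within $\tO(bd)$ single-price steps in the worst case. Here $\tO$ hides a polynomial in $1/\ep$ and in the logarithms of the number of goods and the total budget. For CES utilities, including any mix of linear, Cobb-Douglas and Leontief buyers, we obtain a deterministic data structure with worst-case update time $\tO(bd)$ on a real RAM. The factor $bd$ is necessary for explicit prices. Under the OMv conjecture, it is nearly necessary even for answering price queries. For two-level nested CES utilities, SETH rules out any update time that is polynomial in $d$ and strongly sublinear in the size of the market. The upper bounds rest on a tracking theorem for steepest descent that needs convexity but no linear convergence.
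\end{abstract}

\section{Introduction}

In a competitive equilibrium, prices coordinate many buyers who know nothing about each other. The standard model for studying this algorithmically is the Fisher market, where buyers with fixed budgets compete for divisible goods. Prices are in equilibrium if the best bundles that the buyers can afford add up to the supply. With linear utilities the model captures fair division and load balancing. With Leontief utilities it captures proportionally fair rate control in networks~\cite{KMT}.

Tatonnement moves each price in the direction of its excess demand, and it converges quickly in many static markets~\cite{CMV,CF,CCD}. Cheung, Hoefer and Nakhe~\cite{CHN} asked what remains of such results when the market changes while prices adjust. They proved that in markets with constant elasticity of substitution (CES), tatonnement traces the equilibrium up to an error governed by the recent perturbations. Their argument needs a potential that shrinks by a fixed factor in each round. So all prices are revised in every round, however small the change was. Moreover, the bound degrades with the rate of linear convergence, and it does not cover linear or Leontief markets in general.

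In a large market the typical change is small: one flow starts, or one job ends. One would like the effort of adaptation to depend on the size of the change and not on the size of the market. It is not clear that this is possible. A new buyer displaces other buyers, who displace others in turn, and with complements these effects are not monotone. Imbalances that were tolerated for a long time might be released all at once. We also cannot ignore updates until a fraction of the market has changed, because we want every single good to clear after every update.

In this paper, we show that adaptation at such a local cost is possible for all homogeneous concave utilities, and that the bound holds for each individual update. The process is simple. After each update it makes a fixed number of small steps, each on the good that is currently most out of balance, and it publishes a well-balanced price vector that it passes on the way.

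\parabold{Contribution and Outline.}
Section~\ref{sec:prelim} defines the model. There are $n$ goods. Buyers arrive and depart adversarially, each budget is at least $1$, the total budget is at most $B$, and each buyer wants at most $d$ goods. We maintain an $\ep$-equilibrium in the sense of Definition~\ref{def:eq}, which imposes a condition on every buyer and every good. The notation $\tO$ hides factors polynomial in $\log(nB)$ and $1/\ep$.

In Section~\ref{sec:general} we treat arbitrary homogeneous concave utilities. Given access to a smoothed aggregate demand, greedy tatonnement handles a buyer with budget $b$ in $\tO(bd)$ single-price steps, and it moves the prices by $\tO(b)$ in total (Theorem~\ref{thm:steps}). Both bounds hold in the worst case. They need no substitutes condition, no bound on elasticities and no bound on utility coefficients.

In Section~\ref{sec:ces} we also account for the time to evaluate demand. For CES utilities with arbitrary and possibly different elasticities, we give a deterministic data structure with worst-case update time $\tO(bd)$ on a real RAM (Theorem~\ref{thm:ds}). To our knowledge, no such bound was known for general linear markets or for Leontief markets, even with amortization. For example, approximate link prices for proportional fairness can be maintained in time $\tO(d)$ per unweighted flow when routes have at most $d$ links. For CES substitutes, we can also keep every price close to its exact equilibrium value (Corollary~\ref{cor:subst}).

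An amortized bound on the number of steps would follow from the usual potential argument. The worst-case bound comes from a general theorem on steepest descent with a changing objective, which we prove in Section~\ref{sec:framework}.

Section~\ref{sec:lower} shows the limits of these results. Explicit prices need $\Omega(bd)$ changes per update, and under the OMv conjecture an implicit representation cannot save a polynomial factor. Under the strong exponential time hypothesis (SETH), the data structure does not extend to two-level nested CES utilities. In those markets few price steps suffice, but finding them is hard.

Our process is not fully distributed, since a coordinator selects the good to adjust. We have not optimized the hidden polynomials, and we do not analyze bit complexity.

\parabold{Related Work.}
We use the convex potential that Cheung, Cole and Devanur~\cite{CCD} used to view tatonnement as gradient descent. Later work treats asynchronous updates~\cite{CC} and general homothetic markets~\cite{GZG}. For changing markets, the closest results are those of~\cite{CHN} and of Cole and Tao~\cite{CT}. The latter include linear buyers under a large-market assumption and also revise all prices in each round. In online Fisher markets~\cite{GKP,JY}, goods or buyers are served irrevocably on arrival, and performance is measured over the whole horizon.

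Dynamic graph algorithms cover a special case of our problem. If budgets are equal and utilities are linear with coefficients in $\{0,1\}$, equilibrium prices are the local densities of a hypergraph (see~\cite{CX}). For graphs, densest subgraphs and local densities can be approximated in polylogarithmic worst-case update time~\cite{SW,CCH,CHR}, and there are versions for densest subhypergraphs~\cite{BBCG,CCH}. The graph algorithms repair an orientation along short paths, which has no clear analogue for complements. We do not improve their polylogarithmic factors.

For packing and covering LPs, Bhattacharya, Kiss and Saranurak~\cite{BKS} give fast partially dynamic algorithms and show that the fully dynamic problem is hard under SETH. Our Theorem~\ref{thm:ov} is in the same spirit. Recourse, as opposed to running time, has been studied for such LPs~\cite{BBLS} and, with the help of market prices, for matroid intersection~\cite{BGHKS}.

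Several of our tools are known. Selecting the largest partial derivative is the Gauss-Southwell rule (see~\cite{Nutini}). Doing a fixed amount of greedy work per update goes back to Dietz and Sleator~\cite{DS}, and Berglin and Brodal~\cite{BB} use it for graph orientations. Section~\ref{sec:framework} compares later iterates with an earlier one, as Shamir and Zhang~\cite{SZ} do in their analysis of the last iterate of subgradient descent. An artificial Cobb-Douglas trader keeps prices positive in~\cite{CMV}, and smoothing by random perturbation is standard.

\section{Preliminaries}\label{sec:prelim}

\parabold{Fisher Markets.}
There are $n$ goods, each with supply $1$. Buyer $i$ has a budget $b_i\ge1$ and a utility function $u_i$ that depends on a set $N_i$ of at most $d\le n$ goods. All utilities are \emph{homogeneous concave}: they are continuous, concave, nondecreasing, not identically zero, and satisfy $u_i(\lambda\vx)=\lambda u_i(\vx)$ for $\lambda\ge0$.

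A \emph{demand bundle} at prices $\vp>0$ maximizes $u_i(\vx)$ subject to $\vp\cdot\vx\le b_i$. It spends the whole budget, and only on goods in $N_i$. Let $Q_i(\vp)=\min\{\vp\cdot\vx: u_i(\vx)\ge1\}$. This function is positive, concave, nondecreasing and homogeneous of degree one. Wherever it is differentiable, the demand bundle is unique and equals $b_i\nabla\ln Q_i(\vp)$.

\begin{definition}\label{def:eq}
An \emph{$\ep$-demand} of a buyer at $\vp$ is a convex combination of her demand bundles at price vectors $\vq$ with $e^{-\ep}\vp\le\vq\le e^{\ep}\vp$. A vector $\vp>0$ is an \emph{$\ep$-equilibrium} if there are $\ep$-demands $\vx_i$ such that for every good $j$,
\[
\sum_i x_{ij}\le 1+\ep,\qquad\text{and}\qquad \sum_i x_{ij}\ge1-\ep\ \text{ unless }\ p_j\le\ep/d .
\]
\end{definition}

At prices $\vp$, an $\ep$-demand costs at most $e^{\ep}b_i$ and yields at least $e^{-\ep}$ times the optimal utility. The exception for cheap goods reflects that goods can remain unsold at price zero in an exact equilibrium.

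\parabold{CES Utility Functions.}
These are the functions $u_i(\vx)=(\sum_{j\in N_i}a_{ij}x_j^{\rho_i})^{1/\rho_i}$ with $a_{ij}>0$ and $\rho_i\le1$. We include Cobb-Douglas utilities $\prod_j x_j^{\alpha_{ij}}$ with $\sum_j\alpha_{ij}=1$ as the case $\rho_i=0$, and Leontief utilities $\min_j x_j/\alpha_{ij}$ as the case $\rho_i=-\infty$. For $\rho_i<1$, the buyer spends
\begin{equation}\label{eq:ces}
b_i\cdot\frac{\alpha_{ij}\,p_j^{c_i}}{Z_i(\vp)}\quad\text{on good $j$,}\qquad\text{where } Z_i(\vp)=\sum_{k\in N_i}\alpha_{ik}\,p_k^{c_i}.
\end{equation}
Here $c_i=\rho_i/(\rho_i-1)$ and $\alpha_{ij}=a_{ij}^{1-c_i}$. Cobb-Douglas buyers have $c_i=0$ and Leontief buyers have $c_i=1$. A linear buyer ($\rho_i=1$, $c_i=-\infty$) may split her budget arbitrarily among the goods that maximize $a_{ij}/p_j$.

\parabold{Dynamic Markets.}
The market starts without buyers. An \emph{update} inserts or deletes one buyer. Updates are chosen by an adversary who knows the algorithm, and the total budget never exceeds a known bound $B\ge1$. We fix $0<\ep\le1/10$ and write
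\[
L=\lceil\ln(8Bn^2/\ep^3)\rceil .
\]

Demand is proportional to the budget. So we can split a buyer with budget $b$ into $\lfloor b\rfloor$ buyers with the same utility and budgets in $[1,2)$, and a sum of their $\ep$-demands is an $\ep$-demand of the original buyer. In Section~\ref{sec:greedy} we therefore assume that all budgets lie in $[1,2)$. One such buyer arrives or departs in each \emph{round}, and an update with budget $b$ takes $\lfloor b\rfloor$ rounds.

Other changes reduce to these. Changing a budget by $\delta$ takes $O(1+|\delta|)$ rounds. A new utility function is a deletion followed by an insertion. A new supply amounts to rescaling the utility of every buyer who wants that good.

Our analysis has three ingredients, which we name after their counterparts in~\cite{CHN}. Let $\calP$ be a convex set of price vectors and let $\Phi^t$ be a potential for the market of round $t$. A function \emph{varies by at most $D$} if any two of its values differ by at most $D$. Put $g^t(\vp)=\min\{1,\|\nabla\Phi^t(\vp)\|_\infty\}$, and let $h,\beta>0$ and $D\ge\Delta>0$.

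\begin{description}
\item[Potential:] Each $\Phi^t$ is convex and differentiable, and varies by at most $D$ on $\calP$. The initial prices $\vp^0\in\calP$ satisfy $\nabla\Phi^0(\vp^0)=0$.
\item[Price-Improvement:] Each step from $\vp$ to $\vp'$ in round $t$ stays in $\calP$ and satisfies $\|\vp'-\vp\|_1\le h$ and $\Phi^t(\vp')\le\Phi^t(\vp)-h\,(g^t(\vp)-\beta)$.
\item[Market-Perturbation:] Each difference $\Phi^t-\Phi^{t-1}$ varies by at most $\Delta$ on $\calP$.
\end{description}

\begin{proposition}\label{prop:track}
Suppose the three properties hold and every round consists of $S\ge\Delta/(\beta h)$ steps. Then in every round $t$, some step starts at prices $\vp$ with
\[
g^t(\vp)\le\bigl(4\lceil\log_2(D/\Delta)\rceil+3\bigr)\,\beta .
\]
\end{proposition}

This is a special case of Theorem~\ref{thm:meta} in Section~\ref{sec:framework}. The size of the market enters only through $\log D$. A single round is typically far too short to minimize $\Phi^t$, or even to touch every good, and yet the conclusion bounds all coordinates of the gradient.

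\section{Dynamic Fisher Markets and Greedy Tatonnement}\label{sec:greedy}

We use the parameters
\[
\eta=\frac{\ep^2}{d},\qquad \sigma=\Bigl\lceil\frac L\ep\Bigr\rceil,\qquad \gamma=\frac{\ep}{500L},\qquad h=\frac{\gamma\eta}{8\sigma L^2},\qquad S=\Bigl\lceil\frac{L}{6\gamma h}\Bigr\rceil=O\Bigl(\frac{dL^6}{\ep^5}\Bigr),
\]
and the box $\calP=[\eta/2,\,4B]^n$. Any two prices in this range differ by a factor of at most $e^L$.

Demand can be discontinuous, so we first replace it by a smooth version. The following lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
For every buyer $i$ there is a convex, continuously differentiable function $V_i$ of the positive prices $(p_j)_{j\in N_i}$ whose \emph{smoothed spending} $s_{ij}(\vp)=-p_j\,\partial_jV_i(\vp)$ has the following properties.
\begin{enumerate}
\item[(a)] $s_{ij}\ge0$ and $\sum_j s_{ij}=b_i$.
\item[(b)] Multiplying $p_j$ by $e^{\delta}$ multiplies $s_{ij}$ by a factor between $e^{-\sigma|\delta|}$ and $e^{\sigma|\delta|}$.
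\item[(c)] For every $\vp\in\calP$ there is an $\ep$-demand $\vx_i$ such that for all $j$,
\[
e^{-\ep}\bigl(s_{ij}(\vp)-\ep\eta/B\bigr)\le p_jx_{ij}\le e^{\ep}\bigl(s_{ij}(\vp)+\ep\eta/B\bigr).
\]
\end{enumerate}
For a CES buyer, $s_{ij}$ can be taken of the form~\eqref{eq:ces} with an exponent in $[-\sigma,1]$ that is a multiple of $1/\sigma$. Its parameters and the bundle in (c) can be computed in time $O(d+L)$.
\end{lemma}

We add an artificial buyer who spends $\eta$ on each good. The \emph{smoothed demand} for good $j$ is then
\[
y_j(\vp)=\frac{\eta+\sum_i s_{ij}(\vp)}{p_j}.
\]
\emph{Greedy tatonnement} starts with all prices equal to $\eta$. In every round it repeats the following step $S$ times.
\begin{enumerate}
\item Obtain estimates $\ty_k$ with $|\ty_k-y_k(\vp)|\le\gamma\,y_k(\vp)$ for all goods $k$.
\item Let $j$ maximize $|\ty_j-1|$, and let $M$ be this maximum. If $M\le\ep/2$ for the first time in this round, \emph{publish} $\vp$.
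\item Set $p_j\leftarrow p_j+\operatorname{sign}(\ty_j-1)\cdot h/\max\{1,M\}$.
\end{enumerate}
The round continues after publication, and the next round starts from its final prices. The analysis relies on these extra steps to keep imbalances from building up.

\subsection{Homogeneous Utilities}\label{sec:general}

\begin{theorem}\label{thm:steps}
For homogeneous concave utilities, greedy tatonnement publishes a $4\ep$-equilibrium in every round. In the worst case, an update with budget $b$ takes $O(bdL^6/\ep^5)$ steps and changes the published prices by $O(bL^2/\ep)$ in the $\ell_1$-norm.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:track} to
\[
\Phi^t(\vp)=\sum_j(p_j-\eta\ln p_j)+\sum_{i\text{ present in round }t}V_i(\vp).
\]
This function is convex and $\partial_j\Phi^t=1-y_j$. In the empty market the gradient vanishes at the initial prices.

By Lemma~\ref{lem:smooth}(a), $V_i$ is $b_i$-Lipschitz in the logarithms of the prices with respect to the maximum norm. So it varies by at most $b_iL$ on $\calP$. Hence Market-Perturbation holds with $\Delta=2L$, and Potential holds with $D=6nBL\ge n(4B+L)+BL$.

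For Price-Improvement, consider a step from $\vp\in\calP$ on good $j$. The price falls only if $\ty_j<1$, which implies $p_j>(1-\gamma)\eta$. It rises only if $\ty_j>1$, which implies $p_j<(1+\gamma)(B+\eta)\le3B$. The step has length $\ell\le h\le\gamma\eta$, so the prices stay in $\calP$.

Every good $k$ satisfies $y_k(\vp)\le2\ty_k\le2(1+M)$. This gives
\begin{equation}\label{eq:gM}
g^t(\vp)\le\min\{1,M\}+4\gamma .
\end{equation}
During the step, $\ln p_j$ changes by at most $2h/\eta$. Since $(\sigma+1)\cdot2h/\eta\le\gamma/2$, Lemma~\ref{lem:smooth}(b) shows that $y_j$ stays within a factor $1\pm\gamma$ of $y_j(\vp)$. So it stays within $2\gamma y_j(\vp)\le4\gamma(1+M)$ of $\ty_j$. If $M>0$, then $\ell=h/\max\{1,M\}$, and the potential drops by at least
\[
\ell\,\bigl(M-4\gamma(1+M)\bigr)\ \ge\ h\,\bigl(\min\{1,M\}-8\gamma\bigr)\ \ge\ h\,\bigl(g^t(\vp)-12\gamma\bigr).
\]
If $M=0$, the prices do not move, and the last expression is negative by~\eqref{eq:gM}. Thus Price-Improvement holds with $\beta=12\gamma$, and $S\ge\Delta/(\beta h)$.

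We have $4\lceil\log_2(3nB)\rceil+3\le9L$. By Proposition~\ref{prop:track}, every round has a step with $g^t(\vp)\le108L\gamma\le\ep/4$. In that step $M\le\ep/4+2\gamma\le\ep/2$. So every round publishes a vector.

Let $\vp$ be a published vector. By~\eqref{eq:gM}, $|y_j(\vp)-1|\le\ep$ for all $j$. There are at most $B$ buyers, so the bundles of Lemma~\ref{lem:smooth}(c) satisfy
\[
e^{-\ep}\Bigl(y_j(\vp)-\frac{(1+\ep)\eta}{p_j}\Bigr)\ \le\ \sum_i x_{ij}\ \le\ e^{\ep}y_j(\vp)\ \le\ 1+4\ep .
\]
If $p_j>\ep/d$, then $\eta/p_j<\ep$, and the left side is at least $e^{-\ep}(1-3\ep)\ge1-4\ep$. Hence $\vp$ is a $4\ep$-equilibrium.

Finally, consecutive publications are at most $2S$ steps apart, and $Sh=O(L^2/\ep)$.
\end{proof}

\subsection{CES Utilities and Update Time}\label{sec:ces}

It remains to produce the estimates. A good can have very many interested buyers, and a step on it changes their demand for all their other goods. So we cannot afford to inform them all. We measure time on a real RAM, where arithmetic operations, comparisons and powers have unit cost.

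\begin{theorem}\label{thm:ds}
Suppose all buyers have CES utilities, with arbitrary and possibly different $\rho_i\in[-\infty,1]$. There is a deterministic data structure that explicitly maintains a $4\ep$-equilibrium. It is initialized in time $O(nL^2/\ep^2)$ and handles an update with budget $b$ in worst-case time $O(bdL^9/\ep^7)$. Each buyer can compute her bundle from the published prices in time $O(d+L)$.
\end{theorem}

We use the following lemma of Dietz and Sleator~\cite{DS} twice. Appendix~\ref{app:cups} recalls its proof.

\begin{lemma}\label{lem:cups}
Consider $N$ nonnegative numbers that are initially zero. In each phase they change arbitrarily, with increases that sum to at most $q$, and then a largest number is set to zero. Then no number ever exceeds $q\,(2+\ln N)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
We implement greedy tatonnement. Let $\alpha_{ij}$, $c_i$ and $Z_i$ refer to the smoothed spending of Lemma~\ref{lem:smooth}. So $|c_i|\le\sigma$, and the exponents take $O(\sigma^2)$ values.

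\emph{Estimates.} Buyer $i$ stores a possibly outdated copy $\tZ_i$ of $Z_i(\vp)$. For each $j\in N_i$ she also stores a possibly outdated copy $t_{ij}$ of the term $\alpha_{ij}p_j^{c_i}$. We use the estimates
\[
\ty_j=\frac{\eta}{p_j}+\sum_c A_{jc}\,p_j^{c-1},\qquad\text{where } A_{jc}=\sum_{i:\ j\in N_i,\ c_i=c}\frac{b_i\alpha_{ij}}{\tZ_i}.
\]
The contribution of buyer $i$ to $\ty_j$ is her contribution to $y_j(\vp)$ multiplied by $Z_i(\vp)/\tZ_i$. So it suffices to keep this ratio within $1\pm\gamma$ for all $i$. Define the errors of a pair and of a buyer by
\[
E_{ij}=\frac{|\alpha_{ij}p_j^{c_i}-t_{ij}|}{\tZ_i},\qquad F_i=\frac{|\sum_{j}t_{ij}-\tZ_i|}{\tZ_i}.
\]
Then $|Z_i(\vp)/\tZ_i-1|\le F_i+\sum_jE_{ij}$.

To \emph{refresh the pair} $(i,j)$, set $t_{ij}=\alpha_{ij}p_j^{c_i}$. This makes $E_{ij}$ zero and raises $F_i$ by at most the old value of $E_{ij}$. To \emph{refresh buyer} $i$, refresh all her pairs and set $\tZ_i=Z_i(\vp)$. This makes $F_i$ and all her $E_{ij}$ zero. Neither operation changes any other error. A buyer is refreshed when she arrives. In addition, we extend each step as follows.
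\begin{enumerate}
\item[4.] Refresh a pair with the largest error $E_{ij}$ in the whole market.
\item[5.] In every $d$-th step, counted across rounds, refresh a buyer with the largest error $F_i$.
\end{enumerate}

\emph{Accuracy.} We argue by induction on the steps. As long as the estimates have been accurate, the proof of Theorem~\ref{thm:steps} applies, so each power $p_j^{c_i-1}$ changes by a factor of at most $2$ during a step on good $j$. Since $b_i\ge1$, a step of length $\ell$ raises the pair errors by a total of at most
\[
\sum_{i:\,j\in N_i}2\,|c_i|\,\ell\cdot\frac{\alpha_{ij}p_j^{c_i-1}}{\tZ_i}\ \le\ 2\sigma\ell\,\ty_j\ \le\ 2\sigma\ell\,(1+M)\ \le\ 4\sigma h .
\]
At most $Bd$ pairs are present at any time. We keep them in $Bd$ slots, where an empty slot has error zero, and we treat buyers likewise. Since $2+\ln(Bd)\le L$, Lemma~\ref{lem:cups} gives $E_{ij}\le4\sigma hL$ at all times.

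Between two executions of item~5, item~4 therefore raises the buyer errors by a total of at most $4d\sigma hL$. A second application of the lemma gives $F_i\le4d\sigma hL^2$. Altogether
\[
\bigl|Z_i(\vp)/\tZ_i-1\bigr|\le8d\sigma hL^2=\gamma\ep^2\le\gamma ,
\]
which completes the induction.

\emph{Running time.} For each good $j$ and exponent $c$ we store $A_{jc}$ and the points $(\alpha_{ij}/\tZ_i,\ t_{ij}/\tZ_i)\in\rr^2$ of the corresponding buyers. The error $E_{ij}$ is the absolute value of the inner product of such a point with $(p_j^c,-1)$. So two extreme-point queries find the largest error among these pairs. For $N$ points, the dynamic convex hull of Overmars and van Leeuwen~\cite{OvL} supports insertions and deletions in worst-case time $O(\log^2N)$ and such queries in time $O(\log N)$.

We keep three heaps: the goods by $|\ty_j-1|$, the goods by $\max_iE_{ij}$, and the buyers by $F_i$. Whenever $p_j$ or the data of one pair $(i,j)$ changes, we update the stored data and recompute both keys of good $j$ by going through all exponents. This takes time $O(\sigma^2L)$. So items 1--4 take time $O(\sigma^2L)$, and refreshing, inserting or deleting a buyer takes time $O(d\sigma^2L)$. To publish, we copy the at most $2S$ prices that have changed since the last publication. As $S\ge d$, a round takes time $O(S\sigma^2L)=O(dL^9/\ep^7)$.
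\end{proof}

For substitutes, clearing every good approximately also pins down every price. Appendix~\ref{app:subst} proves the following consequence.

\begin{corollary}\label{cor:subst}
Suppose all buyers have CES utilities with $0\le\rho_i\le1$, and let $\vp^*$ be the exact equilibrium prices of the current market. In worst-case update time $\tO(bd)$, one can maintain prices with $|p_j-p_j^*|\le\ep\,(p_j^*+1/d)$ for every good $j$.
\end{corollary}

\section{Steepest Descent in Parametrized Systems}\label{sec:framework}

We now prove Proposition~\ref{prop:track} in a form that does not refer to markets. A system has a state in a metric space $(X,\operatorname{dist})$. In round $t$ its parameters determine a potential $\Phi^t:X\to\rr$ and a \emph{slope} $g^t:X\to[0,1]$. For $h,\beta>0$ and $D\ge\Delta>0$, we assume the following.
\begin{enumerate}
\item[(a)] $\Phi^t$ varies by at most $D$. If $g^t(\vp)<1$, then $\Phi^t(\vp)-\Phi^t(\vp')\le g^t(\vp)\operatorname{dist}(\vp,\vp')$ for all $\vp'$.
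\item[(b)] Each step from a state $\vp$ in round $t$ has length at most $h$ and lowers $\Phi^t$ by at least $h\,(g^t(\vp)-\beta)$.
\item[(c)] $\Phi^t-\Phi^{t-1}$ varies by at most $\Delta$.
\end{enumerate}
In Proposition~\ref{prop:track}, the inequality in (a) follows from convexity.

The idea is that one state with a small slope limits the rate of all later progress. Steepest descent makes progress at the rate of the current slope, so later slopes must be small on average. This yields a more recent state with a small slope, and the argument can be repeated.

\begin{theorem}\label{thm:meta}
Suppose (a)--(c) hold, the initial state has $g^0(\vp^0)=0$, and every round consists of $S\ge\Delta/(\beta h)$ steps. Let $I=\lceil\log_2(D/\Delta)\rceil$. Then in every round $T$, some step starts at a state $\vp$ with $g^T(\vp)\le(4I+3)\beta$.
\end{theorem}

\begin{proof}
Extend the process backwards by rounds $t\le0$ in which $\Phi^t=\Phi^0$, $g^t=g^0$, and the state stays at $\vp^0$. This preserves (a)--(c). Fix $T$ and ignore all later rounds. For a step $k$, let $g_k$ be the slope at its start, and let $n_k$ be the number of steps from $k$ through the end of round $T$.

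Suppose step $k$ belongs to round $r$ and starts at $\vp$. Let $\vp'$ be the state at the end of round $T$, and let $\vp^{[t]}$ be the state at the start of round $t$. The decreases in potential made by the steps $l\ge k$ add up to
\[
\Phi^r(\vp)-\Phi^r(\vp')+\sum_{t=r+1}^{T}\Bigl[(\Phi^t-\Phi^{t-1})(\vp^{[t]})-(\Phi^t-\Phi^{t-1})(\vp')\Bigr].
\]
By (c), the sum is at most $(T-r)\Delta\le(T-r)S\beta h\le n_k\beta h$. Together with (b), this gives
\begin{equation}\label{eq:key}
\sum_{l\ge k}(g_l-2\beta)\ \le\ \frac{\Phi^r(\vp)-\Phi^r(\vp')}{h}.
\end{equation}

Let $\mu_i$ be the smallest value of $g_l$ in the last $2^i$ rounds. We have to bound $\mu_0$. First apply~\eqref{eq:key} to the first step of the last $2^I$ rounds. There $n_k=2^IS\ge D/(\beta h)$, so $\mu_I\le3\beta$.

Next we show that $\mu_i\le\mu_{i+1}+4\beta$. We may assume $\mu_{i+1}<\mu_i$. Then $\mu_{i+1}$ is attained at a step $k$ that precedes the last $2^i$ rounds, and $g_k<1$. By (a), the right side of~\eqref{eq:key} is at most $g_kn_k$. Hence
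\[
\sum_{l\ge k}(g_l-g_k)\ \le\ 2\beta n_k\ \le\ 2^{i+2}\beta S .
\]
All terms on the left are nonnegative, and each of the last $2^iS$ terms is at least $\mu_i-\mu_{i+1}$. This proves the claim. Summing it over $i=0,\dots,I-1$ gives $\mu_0\le(4I+3)\beta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\ep=1/100$. A data structure may keep its prices implicitly, as long as its answers to price queries between two updates agree with one $\ep$-equilibrium. We allow an initialization time that is near-linear in $n$.

Given an $\ep$-equilibrium, let $m_j$ be the total money spent on good $j$. Here each demand bundle is valued at its own price vector $\vq$ and weighted as in the convex combination. Definition~\ref{def:eq} gives
\begin{equation}\label{eq:money}
0.98\,m_j\ \le\ p_j\ \le\ \max\{1.03\,m_j,\ 0.01/d\}.
\end{equation}

\parabold{Budgets and Number of Desired Goods.}
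In online matrix-vector multiplication (OMv), we are given a Boolean $N\times N$ matrix $A$ and then $N$ Boolean vectors $v$, one at a time. We must output each Boolean product $Av$ before we see the next vector. The OMv conjecture~\cite{HKNS} states that total time $O(N^{3-\delta})$ is impossible for every constant $\delta>0$.

\begin{theorem}\label{thm:omv}
Let $b\ge1$ and $d\ge2$ be integers. Consider markets with linear and Cobb-Douglas buyers whose budgets lie in $\{1,b\}$.
\begin{enumerate}
\item[(a)] Maintaining an $\ep$-equilibrium explicitly can require $\Omega(bd)$ price changes per update, even amortized.
\item[(b)] Under the OMv conjecture, no data structure has amortized update and query time $O((bd)^{1-\delta})$ for a constant $\delta>0$. This holds for each fixed $\theta\in[0,1]$ already on markets with $b=\Theta(N^\theta)$, $d=\Theta(N^{1-\theta})$, $n=O(N)$ and $B=O(N^2)$.
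\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be a Boolean $N\times N$ matrix with $N\le b(d-1)$. Create one good for each row. Pad these goods to a multiple of $d$ and divide them into groups of $d$. Each group has a Cobb-Douglas buyer with budget $1$ who spends $1/d$ on each of its goods.

For each column $k$, create a good and $b$ linear buyers with budget $1$. Distribute the rows $j$ with $A_{jk}=1$ among these buyers, at most $d-1$ to each. A buyer has value $1$ for each of her row goods and value $2bd$ for her column good. To process a vector $v$, for each $k$ with $v_k=1$ insert seven buyers with budget $b$ who want only column good $k$. Then query all row prices and delete the inserted buyers.

By~\eqref{eq:money}, every row good costs at least $0.98/d$, so its value per unit of money is at most $1.03d$. If $v_k=0$, column good $k$ costs at most $1.03b$, and its value per unit of money is at least $1.9d$. So the buyers of column $k$ buy no row good. Hence $(Av)_j=0$ implies $p_j\le1.03/d$.

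Now let $A_{jk}=v_k=1$, and suppose $p_j\le1.5/d$. Column good $k$ costs at least $0.98\cdot7b$, so its value per unit of money is below $0.3d$. The buyer of column $k$ who wants row $j$ therefore spends her whole budget on row goods of price at most $e^{2\ep}p_j\le1.54/d$. By~\eqref{eq:money}, each of these goods receives at most $1.58/d$, of which $1/d$ comes from its Cobb-Douglas buyer. So she spends at most $0.58$, a contradiction. Hence $(Av)_j=1$ implies $p_j>1.5/d$.

For (a), take $N=b(d-1)$ and the all-ones matrix, and switch one entry of $v=0$ on and off repeatedly. Every seven updates then change all $N$ row prices. For (b), take $b=\lceil N^\theta\rceil$ and $d=\lceil N^{1-\theta}\rceil+1$. Building the market and processing $N$ vectors takes $O(N^2)$ operations. The stated running time would therefore solve OMv in time $O(N^{3-\delta})$.
\end{proof}

\parabold{Nested CES Utilities.}
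In the orthogonal vectors problem we are given two families $\mathcal A$ and $\mathcal W$ of $N$ subsets of $\{1,\dots,k\}$. We must decide whether some $a\in\mathcal A$ and $w\in\mathcal W$ are disjoint. Under SETH, time $O(N^{2-\delta}\operatorname{poly}(k))$ is impossible for every constant $\delta>0$~\cite{Williams}.

\begin{theorem}\label{thm:ov}
Consider markets with unit budgets in which each utility is linear or the sum of a linear and a Leontief function. Under SETH, no data structure has amortized update and query time $O(B^{1-\delta}\operatorname{poly}(d))$ for a constant $\delta>0$.
\end{theorem}

\begin{proof}
We may assume $k\ge40$. Create goods $0,1,\dots,k$ and one good $g_a$ for each $a\in\mathcal A$. An \emph{anchor} is a buyer who wants a single good, and every good gets one anchor. For each $a\in\mathcal A$, add a buyer with utility
\[
x_{g_a}+4k\cdot\min\Bigl\{\frac{x_0}{k},\ \min_{j\in a}x_j\Bigr\}.
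\]
Thus $d=k+2$. This buyer has two options for a unit of utility. The first costs $p_{g_a}$, which lies in $[0.98,\,2.06]$ by~\eqref{eq:money}. The second costs $(kp_0+\sum_{j\in a}p_j)/(4k)$.

To process $w\in\mathcal W$, insert $16k$ further anchors for each $j\in w$, query $p_0$, and delete these anchors. While they are present, $p_j\ge15k$ for all $j\in w$. If $w$ meets every $a\in\mathcal A$, then every second option costs at least $3.75$ and is not used. So $p_0\le1.03$.

Now suppose that some $a$ is disjoint from $w$ and that $p_0\le1.1$. The buyers from $\mathcal A$ together take at most $1.01$ units of good $0$, and hence at most $1.01/k\le0.03$ units of each good $j\in\{1,\dots,k\}$. Each $j\in a$ has a single anchor, so $p_j\le1.1$, because otherwise less than $0.99$ units of it would be sold. The second option of buyer $a$ then costs at most $0.55$, and she uses only this option. She takes at least $e^{-\ep}/2.2>0.4$ units of good $0$. Its anchor takes at least $e^{-\ep}/1.1>0.89$ units. The total exceeds $1.01$, a contradiction.

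So the query reveals whether $w$ is disjoint from some $a$. We have $B=O(N+k^2)$ and use $O(Nk^2)$ operations in total. The stated running time would therefore solve the orthogonal vectors problem in time $O(N^{2-\delta}\operatorname{poly}(k))$.
\end{proof}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We will use that $e^{-\sigma\ep}\le e^{-L}$ and $2de^{-L}\le\ep\eta/B$.

\parabold{Homogeneous Utilities.}
Let $\xi_j$, $j\in N_i$, be independent with density $\frac\sigma2e^{-\sigma|\xi|}$. Put $q_j=p_je^{\xi_j}$ for $j\in N_i$, leave the other prices unchanged, and define
\[
V_i(\vp)=-b_i\,\mathbb E[\ln Q_i(\vq)].
\]
As a function of the logarithms of the prices, $\ln Q_i$ is $1$-Lipschitz in the maximum norm. So the expectation is finite, and we may differentiate under it. The function $V_i$ is convex because $-\ln Q_i$ is convex.

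The demand bundle $\vx(\vq)$ is unique almost surely, and $s_{ij}(\vp)=\mathbb E[q_jx_j(\vq)]$. This gives (a). Multiplying one price by $e^\delta$ changes the density of $(\ln q_k)_{k\in N_i}$ by a factor within $e^{\pm\sigma|\delta|}$ at every point. This gives (b) and the continuity of $s_{ij}$.

For (c), let $\mathcal E$ be the event that $|\xi_j|\le\ep$ for all $j\in N_i$. It fails with probability at most $de^{-L}$. The bundle $\vx_i=\mathbb E[\vx(\vq)\mid\mathcal E]$ is an $\ep$-demand, and $p_jx_{ij}$ is within a factor $e^{\pm\ep}$ of $\mathbb E[q_jx_j(\vq)\mid\mathcal E]$. Since $0\le q_jx_j(\vq)\le2$, this conditional expectation differs from $s_{ij}(\vp)$ by at most $2de^{-L}$.

\parabold{CES Utilities.}
For an exponent $c\in[-\sigma,1]$ and positive weights $\alpha_j$, let $V_i$ be $-b_i$ times the logarithm of the weighted power mean of the prices with exponent $c$. This mean is concave, so $V_i$ is convex. The smoothed spending is given by~\eqref{eq:ces}. Thus (a) holds, and (b) follows from $\partial\ln s_{ij}/\partial\ln p_j=c\,(1-s_{ij}/b_i)$. It remains to choose $c$ and the weights so that (c) holds.

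If $c_i\ge-\sigma$, keep the weights and round $c_i$ to a nearest multiple of $1/\sigma$ by binary search. For $\vp\in\calP$, this changes each ratio $(p_k/p_j)^{c_i}$ by a factor within $e^{\pm L/\sigma}$, and $L/\sigma\le\ep$. So (c) holds with the exact demand bundle at $\vp$.

If $c_i<-\sigma$, put $v_j=\alpha_{ij}^{1/|c_i|}$, or $v_j=a_{ij}$ for a linear buyer. We choose the exponent $-\sigma$ and the weights $v_j^\sigma$. Given $\vp$, let $r_j=(v_j/p_j)/\max_k(v_k/p_k)$, so that $s_{ij}(\vp)$ is proportional to $r_j^\sigma$. Call $j\in N_i$ \emph{near} if $r_j\ge e^{-\ep}$. Set $q_j=p_j\,r_j^{1-\sigma/|c_i|}$ for near goods and $q_j=p_j$ otherwise. Then $e^{-\ep}\vp\le\vq\le\vp$.

At prices $\vq$ the buyer spends in proportion to $r_j^\sigma$ on near goods and to $r_j^{|c_i|}$ on the others. A linear buyer is indifferent among the near goods, so we may let her spend in this way, with $r_j^{|c_i|}=0$ for the others. The largest of these numbers is $1$. They differ from $r_j^\sigma$ only on goods that are not near, where both are at most $e^{-L}$. So her spending on each good differs from $s_{ij}(\vp)$ by at most $b_ide^{-L}\le2de^{-L}$, and (c) holds with this demand bundle at $\vq$. \qed

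\subsection{Proof of Lemma~\ref{lem:cups}}\label{app:cups}

Let $a_k$ be the average of the $k$ largest numbers at the end of a phase. We show by induction on the phases that $a_k\le q\,(1+\sum_{l=k+1}^N1/l)$.

For $k=N$, the sum of all numbers grows to at most $(N+1)q$ during a phase. Removing a largest number leaves at most $(1-1/N)(N+1)q\le Nq$. For $k<N$, the average of the $k+1$ largest numbers grows by at most $q/(k+1)$. After the largest is set to zero, the average of the $k$ largest is at most that value. This completes the induction. During a phase, no number exceeds $a_1+q\le q\,(2+\ln N)$. \qed

\subsection{Proof of Corollary~\ref{cor:subst}}\label{app:subst}

We use a level-set argument of the kind applied to densities in~\cite{SW,CHR}. Let $\vp$ be an $\ep$-equilibrium with $\ep\le1/10$. We show that for some $\delta=O(\sqrt{\ep L})$ and every good $j$,
\begin{equation}\label{eq:close}
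p_j\le\max\{e^\delta p_j^*,\ \ep/d\}\qquad\text{and}\qquad p^*_j\le\max\{e^\delta p_j,\ \ep/d\}.
\end{equation}
The corollary then follows from Theorem~\ref{thm:ds}, applied with a small constant multiple of $\ep^2/L$ in place of $\ep$.

A good that nobody wants has $p_j\le\ep/d$ and $p^*_j=0$, so we discard it. All other goods have $p_j^*>0$. Fix a buyer $i$. Let $s^*$ be her spending vector in equilibrium, and let $s$ be her spending vector in a demand bundle at some $\vq$ with $e^{-\ep}\vp\le\vq\le e^\ep\vp$. Then
\begin{equation}\label{eq:cross}
q_j/p_j^*>q_k/p_k^*\quad\Longrightarrow\quad s_j\,s_k^*\le s_j^*\,s_k .
\end{equation}
For $-\infty<c_i\le0$ this follows from~\eqref{eq:ces}. For a linear buyer, $s_j$ and $s_k^*$ cannot both be positive. Below, $s(A)$ denotes $\sum_{j\in A}s_j$, and likewise for other vectors.

\parabold{Prices That Are Too High.}
For $t\ge0$ let $G_t=\{j: p_j>\ep/d,\ p_j>e^tp_j^*\}$. Put
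\[
A=\{j: p_j>\ep/d,\ q_j>e^{t+\ep}p_j^*\},\qquad A'=\{k: q_k\le e^{t+\ep}p_k^*\}.
\]
Then $G_{t+2\ep}\subseteq A\subseteq G_t$. A good outside $A\cup A'$ has $p_j^*<p_j\le\ep/d$, so $s^*(A\cup A')\ge b_i-\ep\ge(1-\ep)b_i$. Summing~\eqref{eq:cross} over $j\in A$ and $k\in A'$, and adding $s(A)s^*(A)$ to both sides, gives
\[
s(A)\,s^*(A\cup A')\le s^*(A)\,s(A\cup A')\le s^*(A)\,b_i .
\]
Hence $s(G_{t+2\ep})\le s^*(G_t)/(1-\ep)$.

We average this over the bundles that form the $\ep$-demand of buyer $i$, and sum over all buyers. At least $1-\ep$ units of each good in $G_{t+2\ep}$ are sold, so
\[
p(G_{t+2\ep})\le\frac{e^\ep}{(1-\ep)^2}\,p^*(G_t)\le e^{4\ep-t}\,p(G_t).
\]
Since $p(G_0)\le2B$, we obtain $p(G_{2\ep r})\le2B\,e^{-\ep r(r-5)}$ for all integers $r\ge0$. For $r=5+\lceil\sqrt{L/\ep}\,\rceil$ this is less than $\ep/d$. So $G_\delta$ is empty for $\delta=2\ep r$, which proves the first inequality in~\eqref{eq:close}.

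\parabold{Prices That Are Too Low.}
Let $H_t=\{j:p_j^*>e^tp_j\}$ and $A=\{j:p_j^*>e^{t+\ep}q_j\}$. Then $H_{t+2\ep}\subseteq A\subseteq H_t$. Summing~\eqref{eq:cross} over $j\notin A$ and $k\in A$ gives $s^*(A)\le s(A)$. At most $1+\ep$ units of each good are sold, so averaging and summing as before yields
\[
p^*(H_{t+2\ep})\le e^\ep(1+\ep)\,p(H_t)\le e^{2\ep-t}\,p^*(H_t).
\]
Since $p^*(H_0)\le B$, the same $\delta$ gives $p^*(H_\delta)<\ep/d$. This proves the second inequality in~\eqref{eq:close}. \qed

\end{document}
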